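# A $\sqrt{NT}$ Lower Bound for Exactly Truthful Online Forecasting: Non-Bossy Mechanisms and Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online forecasting with $N$ non-myopic experts who compete over $T$ rounds to be selected. Komiyama, Mehta, and Mortazavi gave an exactly truthful version of Follow the Perturbed Leader (FPL) with regret $O(\sqrt{NT}\log T)$, and conjectured that $\Omega(\sqrt{NT})$ is unavoidable. We prove this lower bound for every *non-bossy* mechanism, meaning that once the random seed is fixed, no expert can move the selection from one rival to another. The class contains every FPL mechanism in which an expert's perturbation does not depend on its rivals' reports, however the perturbations are correlated. The bound holds for all $T\ge N$ and every bounded strictly proper loss, and it is tight up to a factor $\sqrt{\log N}$.

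We then turn to mechanisms that output a ranking, from which a user selects the highest-ranked expert on a shortlist. Here no structural assumption is needed, and we determine the minimax regret up to constants. Truthfulness on all shortlists of at most three experts costs $\Theta(\sqrt{NT})$. Truthfulness on all shortlists of two costs only $\Theta(\sqrt T)$, by a construction based on Grothendieck's inequality.

## 1 Introduction

An online forecasting mechanism repeatedly chooses one of $N$ experts and acts on that expert's probability forecast. Experts are rewarded for being chosen, so they will distort a forecast if doing so improves their later chances. The mechanism wants small *belief regret*, which compares its loss with the loss that the best expert would have had by reporting honestly.

Freeman et al. (2020) obtained truthful no-regret mechanisms for experts who look one round ahead. Frongillo et al. (2021) handled non-myopic experts under approximate truthfulness. Komiyama et al. (2025) achieved exact truthfulness for non-myopic experts with FPL-ELF, an online version of the event lotteries of Witkowski et al. (2023). Its regret is $O(\sqrt{NT}\log T)$, against $\Theta(\sqrt{T\log N})$ without incentives. The factor $\sqrt N$ arises because each past round is used to evaluate only one expert. Komiyama et al. show in their Theorem 6 that the obvious repair, an independent lottery for every expert, is not truthful. They conjecture that every truthful mechanism has regret $\Omega(\sqrt{NT})$.

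The closest earlier lower bounds do not reach this rate. Frongillo et al. (2021) show that truthful symmetric lotteries awarding one point per event need $\Omega(N\log N)$ events to find a good forecaster; that bound does not grow with the desired accuracy. Mortazavi et al. (2024) prove a lower bound for one particular bandit algorithm with myopic experts. Babaioff et al. (2009) prove lower bounds for truthful pay-per-click auctions under an independence of irrelevant alternatives axiom, but their obstacle is missing feedback. Our setting has full information.

In this work, we prove the conjectured bound under the counterpart of that axiom, known as *non-bossiness* (Satterthwaite and Sonnenschein, 1981). A mechanism is non-bossy whenever it scores each expert from that expert's own reports, the outcomes, and shared randomness, and then selects the best score. So no redesign of this kind can remove the factor $\sqrt N$ from FPL-ELF, whether it uses several lottery winners, real-valued points, negatively correlated noise, or nonlinear scores. We make no claim that the bound holds for arbitrary single-winner mechanisms.

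FPL-ELF in fact produces a whole ranking, and it remains truthful when only some experts are eligible. For mechanisms with this feature we need no structural assumption. We find an abrupt change between shortlists of two and shortlists of three. For $T\ge N\ge3$ and a fixed loss, the rates are as follows.

| Mechanisms | Without incentives | Exactly truthful |
|---|---|---|
| Single winner, non-bossy | $O(\sqrt{T\log N})$ | $\Omega(\sqrt{NT})$ and $O(\sqrt{NT\log N})$ |
| Rankings, shortlists of size 2 | $O(\sqrt T)$ | $\Theta(\sqrt T)$ |
| Rankings, shortlists of size at most 3 | $O(\sqrt T)$ | $\Theta(\sqrt{NT})$ |

Both lower bounds rest on one observation. Exact truthfulness makes an expert's chance of selection insensitive to how its information is correlated with its rivals' information. In both settings, this forces the events "expert $i$ beats a common benchmark" to be nearly uncorrelated, even when all experts share the same luck. Their average then has variance $O(1/N)$, so it cannot respond strongly to luck. It therefore cannot respond strongly to skill either.

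Section 2 defines the game. Sections 3 and 4 state the results for single winners and for leaderboards. Section 5 contains the main proofs, and Section 6 discusses their scope. The remaining proofs are in the appendices.

## 2 The Online Forecasting Game

We use the full-information game of Komiyama et al. (2025), with $N\ge2$. In round $t$, the mechanism draws an expert $I_t$ from a distribution $p_t$, each expert $j$ reports $r_{j,t}\in[0,1]$, and an outcome $o_t\in\{0,1\}$ is revealed. The mechanism either plays $\hat r_t=r_{I_t,t}$ or hedges with $\hat r_t=\sum_jp_{j,t}r_{j,t}$. We treat the first option as the case in which $p_t$ is the point mass at $I_t$.

All of the mechanism's randomness is collected in a seed $\omega$. Thus $I_{n+1}=I_{n+1}(r,o,\omega)$ is a measurable function of the seed and of the reports $r\in[0,1]^{N\times n}$ and outcomes $o\in\{0,1\}^n$ of the first $n$ rounds. So is $p_{n+1}$, and $\mathbb E_\omega\, p_{j,n+1}=\mathbb P_\omega(I_{n+1}=j)$.

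The loss $\ell:[0,1]\times\{0,1\}\to[0,1]$ is strictly proper:
$$d(b,r):=\mathbb E_{o\sim\mathrm{Bernoulli}(b)}[\ell(r,o)-\ell(b,o)]>0\qquad\text{for } r\ne b .$$
Our lower bounds depend on the loss only through
$$\kappa:=\inf\{d(b,r):|b-r|\ge1/12\}.$$
This constant is always positive (Appendix B), and it equals $1/144$ for squared loss.

Write $\ell_{j,t}=\ell(r_{j,t},o_t)$. For a truthful mechanism we take reports to equal beliefs. Its *regret* is the supremum, over beliefs and outcomes fixed in advance, of
$$\mathbb E\sum_{t=1}^T\ell(\hat r_t,o_t)-\min_{j}\sum_{t=1}^T\ell_{j,t}.$$

### 2.1 Incentive compatibility

A belief of expert $i$ is a law $D$ for the sequence $(o_t,r_{-i,t})_{t\le n}$. It is *belief independent* if it is a product over rounds (Witkowski et al., 2023). Within a round, rivals' reports may be correlated with the outcome.

**Definition 1 (Truthfulness).** A function $f(r,o)\in[0,1]$ of $n$ rounds is *truthful for $i$* if, for every belief independent $D$ with marginals $b_t=D(o_t=1)$,
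$$\mathbb E_D f(b,r_{-i},o)\ge\mathbb E_D f(r_i,r_{-i},o)\qquad\text{for all }r_i\in[0,1]^n .$$
A mechanism is *truthful* if $\mathbb P_\omega(I_{n+1}=i)$ is truthful for $i$, for all $i$ and $n\le T$.

The condition *Online IC-BI* of Komiyama et al. is stronger. It requires strict inequality for every misreport, and it must also hold for the remaining rounds after any history of reports and outcomes. Our lower bounds assume only Definition 1, while our mechanisms satisfy Online IC-BI.

### 2.2 Non-bossy mechanisms and leaderboards

**Definition 2 (Non-bossiness).** A mechanism is *non-bossy* if the following holds for all $n,o,\omega$ and $i$. Whenever $r$ and $r'$ differ only in expert $i$'s reports, and $i$ is selected under neither, we have $I_{n+1}(r,o,\omega)=I_{n+1}(r',o,\omega)$.

For $\beta\in[0,1]$, a mechanism is *$\beta$-non-bossy* if there is a non-bossy mechanism, not necessarily truthful, whose selection law is within total variation distance $\beta$ of its own on every history.

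The main examples are *index mechanisms*,
$$I_{n+1}=\arg\min_j Y_{j,n}(r_j,o,\omega),$$
with arbitrary functions $Y_{j,n}$ and ties broken in an order determined by $\omega$. FPL-ELF is one: put its candidates, its tie-breaking noise, and the uniform variables generating its lottery draws into the seed. Other examples are its multiple-draw variant, exponential weights (via Gumbel noise), random-walk perturbation (Devroye et al., 2013), and dropout perturbation (van Erven et al., 2014).

**Definition 3 (Leaderboard).** A *leaderboard* outputs in each round a random ranking of all $N$ experts, which may depend arbitrarily on all past reports and outcomes. For a *shortlist* $A\subseteq[N]$ with $|A|\ge2$, the selected expert is the highest-ranked member of $A$, and its report is played. The leaderboard is *truthful on $A$* (or *Online IC-BI on $A$*) if the corresponding condition holds for every member of $A$. Its *regret on $A$* is measured against the best member of $A$.

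One ranking must serve all shortlists. This models users who can hire from different subsets of experts, or a priority list drawn up before availability is known. Rankings play a similar role as benchmarks for sleeping experts (Kleinberg et al., 2010).

## 3 Single-winner Setting

### 3.1 Lower bound

**Theorem 1.** *Every truthful non-bossy mechanism has regret at least*
$$\frac{\kappa}{168}\min\{T,\sqrt{NT}\},$$
*whether or not it hedges. For a truthful $\beta$-non-bossy mechanism, the same bound holds with $N$ replaced by $N_\beta:=(1/N+\beta)^{-1}$.*

The hard instance is simple. Outcomes are fair coins, one expert sees a noisy signal of each outcome, and all other experts see the same slightly degraded copy of that signal. Every expert is a correct Bayesian. Without incentive constraints, the informed expert could be recognized after one round by its higher confidence.

Non-bossiness by itself is harmless. Exponential weights has regret $O(\sqrt{T\log N})$, and $O(\log N)$ for squared loss when it hedges (Cesa-Bianchi and Lugosi, 2006). Theorem 1 also rules out repairing such a mechanism by a small correction, since changing its selection law by $O(1/N)$ leaves the lower bound at order $\sqrt{NT}$.

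### 3.2 A nearly matching mechanism

For an upper bound, we combine the sad lottery of Komiyama et al. with exponential weights on one sampled loss per round, as in Seldin et al. (2014). The analysis is standard.

**Algorithm 1** (parameter $\eta>0$). In round $n+1$, with fresh randomness:

1. For each $t\le n$, draw a candidate $C_t$ uniformly from $[N]$. Draw $W_{C_t,t}\sim\mathrm{Bernoulli}(\ell_{C_t,t})$, and set $W_{j,t}=0$ for $j\ne C_t$.
2. Draw independent standard Gumbel variables $\Gamma_1,\dots,\Gamma_N$.
3. Rank the experts by $\eta N\sum_{t\le n}W_{j,t}-\Gamma_j$, smallest first.

**Theorem 2.** *Algorithm 1 is Online IC-BI on every shortlist. For $2\le k\le N$ and $\eta=\sqrt{2\log k/(NT)}$, its regret on every shortlist of size at most $k$ is at most $\sqrt{2NT\log k}$.*

With the shortlist $[N]$, this is an index mechanism. Hence Theorem 1 is tight up to $O(\sqrt{\log N})$.

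## 4 Leaderboard Setting

### 4.1 Shortlists of three

**Theorem 3.** *Let $B$ and $S$ be disjoint nonempty sets of experts, and let $m=|S|$. Suppose that a leaderboard is truthful on $B\cup\{i\}$ and on $B\cup\{i,j\}$ for all $i,j\in S$. Then for some $i\in S$, its regret on $B\cup\{i\}$ is at least*
$$\frac{\kappa}{36}\min\{T,\sqrt{mT}\}.$$

Take $B=\{N\}$ and $S=[N-1]$. A leaderboard that is truthful on all pairs and triples then has regret $\Omega(\sqrt{NT})$ on some *pair*, for $T\ge N$. A user comparing just two experts pays for the presence of all the others.

### 4.2 Shortlists of two

Two experts can be compared truthfully by giving each a random half of the rounds. Let $\eta=1/(10\sqrt T)$. For a record $w\in\{0,1\}^n$ and a split $\epsilon\in\{\pm1\}^n$, define
$$a^\pm_w=\eta\sum_{t\le n}(1\pm\epsilon_t)w_t .$$

**Algorithm 2** (the duel of $i$ and $j$). In round $n+1$, with fresh randomness:

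1. Draw records $W_i,W_j$ with independent entries $W_{i,t}\sim\mathrm{Bernoulli}(\ell_{i,t})$ and $W_{j,t}\sim\mathrm{Bernoulli}(\ell_{j,t})$.
2. Independently draw a uniform split $\epsilon$, an offset $U\sim\mathrm{Uniform}[0,1]$, and variables $\zeta,\zeta'$ with density $\varphi(z)=e^{-|z|}/2$.
3. Put $i$ in tier $\lfloor a^+_{W_i}+\zeta+U\rfloor$ and $j$ in tier $\lfloor a^-_{W_j}+\zeta'+U\rfloor$. The smaller tier wins, and a fair coin breaks ties.

Since $\epsilon$ and $-\epsilon$ have the same law, the roles of $i$ and $j$ are interchangeable.

Separate duels need not be consistent with any ranking. Making them consistent by giving all experts disjoint rounds would leave only $n/N$ rounds for each. Nevertheless, one ranking can reproduce all the duel probabilities exactly.

**Theorem 4.** *For every $N$ and $T$, there is a leaderboard in which, on every history and for all $i\ne j$, expert $i$ precedes $j$ with exactly the probability that $i$ wins their duel. It is Online IC-BI on every pair, and its regret on every pair is at most $11\sqrt T$.*

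Let $V_k(N,T)$ be the infimum, over leaderboards truthful on all shortlists of size at most $k$, of the largest regret on such a shortlist.

**Corollary 1.** *For a fixed loss, $V_2(N,T)=\Theta(\sqrt T)$. For every fixed $k\ge3$ and all $N\ge k$, $V_k(N,T)=\Theta(\min\{T,\sqrt{NT}\})$.*

The lower bounds are Theorem 3 with $|B|=1$ and $m=1$ or $m=N-1$. The upper bounds are Theorems 4 and 2, together with the trivial bound $T$.

## 5 Regret Analysis

### 5.1 General consequences of truthfulness

A *signal environment* has independent rounds, which need not be identically distributed. In round $t$, the outcome $o_t$ is a fair coin, and a vector of bits $x_t\in\{0,1\}^N$ is drawn independently of $o_t$. Expert $j$ sees the signal $o_t$ if $x_{j,t}=1$, and $1-o_t$ otherwise.

The *accuracy* of expert $j$ is $\theta_j=\mathbb P(x_{j,t}=1)\in[2/3,3/4]$, the same in all rounds. The expert reports with *confidence* $\rho$ if it always assigns probability $\rho$ to its signal. It is *honest* if $\rho=\theta_j$, in which case its report is its posterior.

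**Lemma 1.** *Let $f$ be truthful for $i$. Consider a signal environment in which $i$ is honest and the other experts' confidences are fixed.*

*(a) For each $t$, the expectation of $f$ when $x_t$ is set to $z\in\{0,1\}^N$ has the form $\alpha_tz_i+H_t(z_{-i})$.*

*(b) $\mathbb Ef$ is unchanged if the laws of the $x_t$ are altered in any way that preserves, for every $t$, the law of $x_{i,t}$ and the law of $x_{-i,t}$.*

*(c) Let $\theta=\theta_i$ vary over an interval, with $i$ remaining honest. Suppose that the law of each $x_t$ is affine in $\theta$, and that the law of $x_{-i,t}$ does not depend on $\theta$. Then $q(\theta)=\mathbb Ef$ is Lipschitz, and $q'(\theta)=\sum_t\alpha_t$ for almost every $\theta$.*

The proof, in Appendix A, uses envelope arguments (Milgrom and Segal, 2002). Part (a) is in the spirit of characterizations of truthful wagering mechanisms (Lambert et al., 2015). It excludes in general the product term that Komiyama et al. found in their two-expert counterexample. Part (c) says that confidence earns nothing at the margin: a more accurate expert gains only by being right more often.

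The next lemma converts selection errors into regret.

**Lemma 2.** *Let $2/3\le\theta'\le\theta\le3/4$. In one round, a strong expert has accuracy $\theta$. A weak expert sees the strong expert's signal flipped independently with probability $\gamma=(\theta-\theta')/(2\theta-1)$, and so has accuracy $\theta'$. Both are honest. Let $\lambda\in[0,1]$ be independent of the round. The average of the two reports with weight $\lambda$ on the strong expert has expected loss exceeding the strong expert's by at least*
$$2\kappa(\theta-\theta')\,\mathbb P(\lambda\le3/4).$$
*In particular, the expected losses of honest experts with accuracies $\theta'$ and $\theta$ differ by at least $2\kappa(\theta-\theta')$.*

*Proof.* Given both signals and $\lambda$, the posterior of the outcome is the strong expert's report $b$. The conditional excess loss of the average $\hat r$ is therefore $d(b,\hat r)\ge0$. When the signal is flipped, the two reports are at least $1/3$ apart. If also $\lambda\le3/4$, then $|b-\hat r|\ge1/12$ and the excess is at least $\kappa$. Finally, $\gamma\ge2(\theta-\theta')$. The last claim is the case $\lambda=0$. ∎

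### 5.2 Applying the general results to non-bossy mechanisms

Non-bossiness enters through a single identity.

**Lemma 3.** *Fix a non-bossy mechanism, a seed, the outcomes, and a base profile of reports with winner $K$. Give alternative reports to two distinct experts $i,j\ne K$. Let $Z_i$ indicate that $i$ wins when it alone switches to its alternative, and define $Z_j$ likewise. Let $J$ indicate that the winner is $i$ or $j$ when both switch. Then*
$$J=Z_i+Z_j-Z_iZ_j .$$

*Proof.* Let $K_i$, $K_j$ and $K_{ij}$ be the winners when $i$, $j$ or both switch. Non-bossiness gives $K_i\in\{i,K\}$ and $K_j\in\{j,K\}$. Since $K_i\ne j$ and $K_j\ne i$, it also gives
$$K_{ij}\in\{j,K_i\}\cap\{i,K_j\}.$$
If $K_i=i$ or $K_j=j$, then $K_{ij}\in\{i,j\}$. Otherwise $K_{ij}=K$. ∎

Let $\mathcal E_i(\theta)$ be the signal environment in which expert $i$ has accuracy $\theta$, and all other experts share one degraded copy of its signal, as in Lemma 2 with $\theta'=2/3$. All experts are honest.

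**Proposition 1.** *For a truthful $\beta$-non-bossy mechanism, every $n\le T$, and $0\le\Delta\le1/12$,*
$$\frac1N\sum_{i=1}^N\mathbb P_{\mathcal E_i(2/3+\Delta)}(I_{n+1}=i)\le\frac1N+7\Delta\sqrt{\frac n{N_\beta}} .$$

*Proof.* Write $f_i=\mathbb P_\omega(I_{n+1}=i)$, and let $q(\theta)$ be the left side at accuracy $\theta$. At $\theta=2/3$ the $N$ environments coincide, so $q(2/3)=1/N$.

Fix $\theta$. In the *base profile*, all experts have confidence $2/3$ and share the bits $y\sim\mathrm{Bernoulli}(2/3)^n$. To *promote* an expert with $x\in\{0,1\}^n$ is to replace its bits by $x$ and its confidence by $\theta$. Define
$$g(x)=\frac1N\sum_i\mathbb E_{o,y}\big[f_i(\text{base profile with $i$ promoted with $x$})\big].$$
From now on, $x$ and $x'$ are independent draws from $\mathrm{Bernoulli}(\theta)^n$, independent of everything else. By Lemma 1(b), $q(\theta)=\mathbb Eg(x)$. By Lemma 1(c) and Cauchy–Schwarz, for almost every $\theta$,
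$$q'(\theta)=\frac{\mathrm{Cov}\big(g(x),\sum_tx_t\big)}{\theta(1-\theta)}\le\sqrt{\frac{n\,\mathrm{Var}\,g(x)}{\theta(1-\theta)}}\le\sqrt{\tfrac{16}{3}\,n\,\mathrm{Var}\,g(x)} .\tag{1}$$
It remains to show that this variance is $O(1/N_\beta)$.

Take the non-bossy mechanism from Definition 2, with seed $\omega$, and put $\xi=(\omega,o,y)$. For that mechanism, define:

- $K$, the winner on the base profile, which depends only on $\xi$;
- $Z_i(x)$, the indicator that $i$ wins when it alone is promoted with $x$;
- $J_{ij}(x,x')$, the indicator that $i$ or $j$ wins when they are promoted with $x$ and $x'$ respectively.

For $i\neq j$, let
$$c_{ij}(\xi)=\mathrm{Cov}_x\big(Z_i(x),Z_j(x)\big),\qquad e_{ij}(\xi)=\mathbb E_{x,x'}\big[J_{ij}(x,x')-J_{ij}(x,x)\big].$$
If $K\notin\{i,j\}$, Lemma 3 gives $c_{ij}=e_{ij}$. In every case $c_{ij}\le1/4$ and $e_{ij}\ge-1$. Hence
$$c_{ij}\le e_{ij}+\tfrac54\,\mathbf 1[K\in\{i,j\}].\tag{2}$$

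Now use truthfulness. By Lemma 1(b), neither $\mathbb Ef_i$ nor $\mathbb Ef_j$ depends on whether the two promoted experts have equal bits or independent bits. Also, $\mathbb E_\omega J_{ij}$ is within $\beta$ of $f_i+f_j$ on every profile. Therefore $\mathbb E_\xi e_{ij}\le2\beta$.

Sum (2) over ordered pairs, of which $2(N-1)$ contain $K$, and add the diagonal terms:
$$\mathbb E_\xi\,\mathrm{Var}_x\Big(\sum_iZ_i(x)\Big)\le\frac N4+\frac52(N-1)+2\beta N^2\le3N+2\beta N^2 .$$
By convexity of the variance, $\tilde g(x)=\frac1N\sum_i\mathbb E_\xi Z_i(x)$ has variance at most $3/N+2\beta$. Since $|g-\tilde g|\le\beta$,
$$\sqrt{\mathrm{Var}\,g(x)}\le\sqrt{3/N+2\beta}+\beta\le3/\sqrt{N_\beta}.$$
By (1), $q'\le7\sqrt{n/N_\beta}$ almost everywhere. Integrating from $2/3$ proves the claim. ∎

*Proof of Theorem 1.* Set $\Delta=\frac1{56}\min\{1,\sqrt{N_\beta/T}\}$. Draw $i$ uniformly and use the environment $\mathcal E_i(2/3+\Delta)$. By Proposition 1, in every round,
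$$\mathbb E\,p_{i,t}\le\frac1N+\frac18\le\frac58 .$$
Markov's inequality gives $\mathbb P(p_{i,t}\le3/4)\ge1/6$.

Given $i$, the weight $p_{i,t}$ is independent of round $t$, and all other experts make the same report. By Lemma 2, the mechanism's expected loss exceeds expert $i$'s by at least $\kappa\Delta/3$ per round. The environment is drawn independently of the mechanism, so some fixed sequence of beliefs and outcomes gives regret at least $\kappa\Delta T/3$. ∎

### 5.3 Applying the general results to leaderboards

For a ranking, the identity of Lemma 3 holds automatically. However, whether $i$ beats the benchmark may now depend on everyone's reports. We handle this with random signs, in a manner resembling the correlation arguments of Dwork et al. (2015).

*Proof of Theorem 3.* Let $\theta_*=17/24$ and $\Delta=\frac1{24}\min\{1,\sqrt{m/T}\}$. For $i\in S$, independently draw an accuracy $\theta_i$ uniformly from $[\theta_*-\Delta,\theta_*+\Delta]$ and a uniform sign $s_i\in\{\pm1\}$. In round $t$, draw a uniform sign $y_t$, and then independently draw
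$$x_{i,t}\sim\mathrm{Bernoulli}(\theta_i+s_iy_t/4),\qquad i\in S.$$
Experts outside $S$ have independent bits with accuracy $\theta_*$. All experts are honest. For fixed $(\theta,s)$, this is a signal environment. Changing $s_i$ alters neither the law of $x_{i,t}$ nor the law of $x_{-i,t}$.

Fix $n<T$, and let $Z_i$ indicate that $i$ precedes all of $B$ in round $n+1$. We first fix $\theta$ and bound two moments of $\sum_{i\in S}s_iZ_i$.

*Second moment.* For $i\ne j$,
$$Z_iZ_j=\big(Z_i-\mathbf 1[i\text{ is first in }B\cup\{i,j\}]\big)+\big(Z_j-\mathbf 1[j\text{ is first in }B\cup\{i,j\}]\big).$$
By Lemma 1(b), the expectation of the first bracket given $s$ does not depend on $s_i$. Likewise, that of the second does not depend on $s_j$. So $\mathbb E[s_is_jZ_iZ_j\mid\theta]=0$, and
$$\mathbb E\Big[\Big(\sum_{i\in S}s_iZ_i\Big)^2\,\Big|\,\theta\Big]\le m.\tag{3}$$

*Correlation with the common signs.* Let $\alpha_{i,t}(\theta,s)$ be the coefficient in Lemma 1(a) for the probability that $Z_i=1$. That lemma gives
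$$\mathbb E[Z_i\mid\theta,s,y_t]=\tfrac14\,\alpha_{i,t}\,s_iy_t+\tilde q_{i,t}.$$
Here $\tilde q_{i,t}$ is the expectation of $Z_i$ in the environment modified only in round $t$, where $x_{i,t}\sim\mathrm{Bernoulli}(\theta_i)$ and $x_{-i,t}$ has its conditional law given $y_t$. Expert $i$ is honest in the modified environment. So by Lemma 1(b), $\tilde q_{i,t}$ does not depend on $s_i$. It follows that
$$\mathbb E[s_iy_tZ_i\mid\theta]=\tfrac14\,\mathbb E_s\,\alpha_{i,t}.$$
Summing over $i$ and $t$, and using Cauchy–Schwarz with (3),
$$\sum_{i\in S}\sum_{t\le n}\mathbb E_s\,\alpha_{i,t}=4\,\mathbb E\Big[\Big(\sum_is_iZ_i\Big)\Big(\sum_ty_t\Big)\,\Big|\,\theta\Big]\le4\sqrt{mn}.\tag{4}$$

*Regret.* Let $q_i^\pm$ be the probability that $Z_i=1$ when $\theta_i$ is set to $\theta_*\pm\Delta$ and all other parameters remain random. By Lemma 1(c), $q_i^+-q_i^-=2\Delta\,\mathbb E_{\theta,s}\sum_t\alpha_{i,t}$. Thus (4) gives
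$$\frac1m\sum_{i\in S}(q_i^+-q_i^-)\le8\Delta\sqrt{n/m}\le\frac13 .$$

Now draw $i$ uniformly from $S$, and set $\theta_i=\theta_*\pm\Delta$ by a fair coin. On the shortlist $B\cup\{i\}$, call it an error to pass over $i$ when it is better than the members of $B$, or to select it when it is worse. In each round, an error has probability
$$\frac1m\sum_{i\in S}\frac{1-q_i^++q_i^-}2\ge\frac13 .$$
Given the parameters, the ranking is independent of the current round. By Lemma 2, each error therefore costs at least $2\kappa\Delta$ in expectation against a most accurate member of the shortlist. Hence some $i$ and some fixed sequence give regret at least $2\kappa\Delta T/3$. ∎

### 5.4 Realizing all duels by one ranking

We will let every expert draw its tier with its own independent split. This produces a consistent order of tiers, but the pairwise probabilities are wrong by a covariance term. We restore that term exactly through the way ties within a tier are broken.

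The *advantage* of $i$ over $j$ is $\mathbb P(i\text{ precedes }j)-\mathbb P(j\text{ precedes }i)$. We use Grothendieck's inequality with Krivine's (1979) bound $K_G\le\pi/(2\log(1+\sqrt2))<2$. It states that for every finite real matrix $(c_{ij})$ and all vectors $u_i,v_j$ in the unit ball of a real Hilbert space,
$$\sum_{i,j}c_{ij}\langle u_i,v_j\rangle\le K_G\max_{\sigma_i,\tau_j\in\{\pm1\}}\sum_{i,j}c_{ij}\sigma_i\tau_j .$$
Its use to simulate inner products by random signs appears in Tsirelson (1987) and Alon and Naor (2006).

**Lemma 4.** *Suppose that each expert $i$ in a finite set has vectors $u_i,v_i$ with $\|u_i\|\le1/2$ and $\|v_i\|\le1/4$. Then there is a random ranking of the set in which $i$ has advantage $\langle u_i,v_j\rangle-\langle u_j,v_i\rangle$ over $j$, for all $i\ne j$.*

*Proof.* By Grothendieck's inequality and hyperplane separation, the matrix $\frac12\langle2u_i,4v_j\rangle$ lies in the convex hull of the sign matrices $(\sigma_i\tau_j)$. So there are random signs with $\mathbb E\,\sigma_i\tau_j=4\langle u_i,v_j\rangle$. A fixed triangulation of this polytope makes their law a measurable function of the matrix.

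Call $(\sigma_i,\tau_i)$ the type of $i$. Arrange the types in the cycle
$$(1,1)\to(-1,1)\to(-1,-1)\to(1,-1)\to(1,1).$$
Start at a uniformly random type, list the experts in cyclic order of type, and order equal types uniformly at random.

If the type of $j$ immediately follows that of $i$, then $i$ precedes $j$ unless the list starts at the type of $j$. The advantage is then $1/2$, and $\sigma_i\tau_j-\sigma_j\tau_i=2$. For equal or opposite types, both quantities are zero. So given the signs, the advantage is always $(\sigma_i\tau_j-\sigma_j\tau_i)/4$. Take expectations. ∎

Fix the offset $U$. For $h\in\mathbb Z$ and $a\in\mathbb R$, let
$$G_h(a)=\mathbb P_\zeta(\lfloor a+\zeta+U\rfloor<h),\qquad\mu_h(a)=\mathbb P_\zeta(\lfloor a+\zeta+U\rfloor=h).$$
For a record $w$, put $\bar G_h(w)=\mathbb E_\epsilon G_h(a^+_w)$ and $\bar\mu_h(w)=\mathbb E_\epsilon\mu_h(a^+_w)=\mathbb E_\epsilon\mu_h(a^-_w)$. Define two functions of $\epsilon$,
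$$u_h(w)=\frac{G_h(a_w^+)-\bar G_h(w)}{\bar\mu_h(w)},\qquad v_h(w)=\frac{\mu_h(a_w^-)-\bar\mu_h(w)}{\bar\mu_h(w)},$$
and regard them as vectors with inner product $\langle u,v\rangle=\mathbb E_\epsilon[uv]$.

**Lemma 5.** *For all $n\le T$, $U$, $h$ and $w$, we have $\|u_h(w)\|\le1/2$ and $\|v_h(w)\|\le1/4$.*

*Proof.* Let $a=\eta\sum_tw_t$, $z=h-a-U$, and $\delta=|a^\pm_w-a|=\eta\,|\sum_t\epsilon_tw_t|$. Since $\log\varphi$ is 1-Lipschitz,
$$e^{-\delta}\le\frac{\mu_h(a_w^\pm)}{\mu_h(a)}\le e^\delta,\qquad\mu_h(a)=\int_z^{z+1}\varphi\ge\frac{\varphi(z)}2,$$
and
$$|G_h(a_w^+)-G_h(a)|\le(e^\delta-1)\varphi(z)\le2(e^\delta-1)\mu_h(a).$$
We have $\mathbb E\delta\le\eta\sqrt n\le1/10$. So Jensen's inequality gives $\bar\mu_h(w)\ge e^{-1/10}\mu_h(a)$. Also,
$$\mathbb E(e^\delta-1)^2\le2\,\mathbb E\cosh(2\delta)-2\le2\big(e^{2\eta^2n}-1\big)\le2\big(e^{1/50}-1\big).$$
Centering does not increase the norm. Therefore $\|v_h(w)\|\le e^{1/10}\sqrt{2(e^{1/50}-1)}<1/4$, and $\|u_h(w)\|$ is at most twice this bound. ∎

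*Proof of Theorem 4.* In each round, the leaderboard proceeds as follows, with fresh randomness.

1. Draw independent records $W_1,\dots,W_N$ as in Algorithm 2, and one common offset $U$.
2. Independently place each expert $i$ in tier $h$ with probability $\bar\mu_h(W_i)$.
3. List the tiers in increasing order. Order the experts in tier $h$ by Lemma 4, with vectors $u_h(W_i)$ and $v_h(W_i)$. Lemma 5 shows that this is possible.

Condition on $U$ and the records, and write $w=W_i$ and $w'=W_j$. The advantage of $i$ over $j$ in this ranking is
$$\sum_h\big[\bar G_h(w)\bar\mu_h(w')-\bar G_h(w')\bar\mu_h(w)\big]+\sum_h\bar\mu_h(w)\bar\mu_h(w')\big[\langle u_h(w),v_h(w')\rangle-\langle u_h(w'),v_h(w)\rangle\big].\tag{5}$$
The advantage of $i$ in the duel is
$$\sum_h\mathbb E_\epsilon\big[G_h(a^+_w)\mu_h(a^-_{w'})\big]-\sum_h\mathbb E_\epsilon\big[G_h(a^+_{w'})\mu_h(a^-_w)\big],\tag{6}$$
where we replaced $\epsilon$ by $-\epsilon$ in the second sum. By the definition of the vectors,
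$$\mathbb E_\epsilon\big[G_h(a^+_w)\mu_h(a^-_{w'})\big]=\bar G_h(w)\bar\mu_h(w')+\bar\mu_h(w)\bar\mu_h(w')\langle u_h(w),v_h(w')\rangle .$$
So (5) equals (6), and every pair has exactly its duel probability. Incentive compatibility and regret on a pair depend only on these probabilities. We verify both for the duel in Appendices A and B. ∎

## 6 Discussion

The rate $\sqrt{NT}$ of FPL-ELF is optimal, up to a logarithmic factor, among all truthful non-bossy mechanisms. It is also forced on any ranking that is truthful on pairs and triples, but not on rankings that need only be truthful on pairs.

**Bossy mechanisms.** Theorem 1 does not decide the conjecture for unrestricted single-winner mechanisms, but it shows what a better mechanism must do. A truthful mechanism with regret $R<\kappa T/168$ must be at distance at least $(\kappa/168)^2\,T/R^2-1/N$ from every non-bossy mechanism. So regret $o(\sqrt{NT})$ requires that losing experts influence which of their rivals wins.

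**One-shot competitions.** The proof of Proposition 1 uses only one horizon. A truthful non-bossy forecasting competition therefore needs at least $N/(28\Delta)^2$ events to select the informed expert with probability $3/4$.

**A few ineligible experts.** Take $B=[N]\setminus S$ in Theorem 3, with $m<N$. Every shortlist in the theorem then omits fewer than $m$ experts. So a priority list that must remain truthful and accurate when any $m-1$ experts are declared ineligible has regret $\Omega(\min\{T,\sqrt{mT}\})$.

**Remaining questions.** We do not know whether the factor $\sqrt{\log N}$ between Theorems 1 and 2 is necessary. Lemma 1 uses beliefs in which rivals' reports are correlated with the outcome, so it does not apply to the weaker immutable-belief model. Finally, we have not given a polynomial-time implementation of the leaderboard in Theorem 4.

## A Incentive compatibility proofs

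### A.1 Proof of Lemma 1

**(a)** Let $F(r,u,o)$ be the expectation of $f$ when round $t$ is replaced by the report $r$ of expert $i$, the reports $u$ of its rivals, and the outcome $o$.

Condition on $i$'s signals in the other rounds. Those rounds remain independent, and $i$'s reports in them equal the conditional outcome probabilities. Complete this to a belief independent law by letting $(o_t,r_{-i,t})$ equal $(1,u)$ with probability $b$, and $(0,v)$ otherwise. Apply Definition 1 to deviations in round $t$ alone, and average over the signals. For all $u,v$ and $b\in[0,1]$, we obtain
$$V_{u,v}(b):=bF(b,u,1)+(1-b)F(b,v,0)=\max_r\big[bF(r,u,1)+(1-b)F(r,v,0)\big].$$
So $V_{u,v}$ is convex and 1-Lipschitz. Wherever it is differentiable, $V'_{u,v}(b)=F(b,u,1)-F(b,v,0)$.

Put $\psi(b)=F(b,u,1)-F(b,u',1)$. Then $b\,\psi(b)=V_{u,v}(b)-V_{u',v}(b)$ is Lipschitz, with derivative $\psi(b)$ almost everywhere. Hence $\psi$ is locally Lipschitz on $(0,1)$ with $\psi'=0$ almost everywhere, so it is constant there.

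Similarly, for $\psi(b)=F(b,v,0)-F(b,v',0)$, the function $(1-b)\psi(b)$ is Lipschitz with derivative $-\psi(b)$ almost everywhere. Again $\psi$ is constant on $(0,1)$.

Thus $F(r,u,o)=F_1(r,o)+F_2(u,o)$ for all $r\in(0,1)$. Given $o_t$, the report of $i$ depends only on $z_i$, and its rivals' reports depend only on $z_{-i}$. Averaging over $o_t$ gives the claimed form.

**(b)** Change the laws one round at a time. Expert $i$ is honest in every intermediate environment, so by (a) each step preserves $\mathbb Ef$.

**(c)** Let $Q(\rho,\theta)$ be the expectation of $f$ when $i$ has accuracy $\theta$ and reports with confidence $\rho$. Conditioning on all of $i$'s signals and applying Definition 1 gives $Q(\rho,\theta)\le Q(\theta,\theta)=q(\theta)$.

Each $Q(\rho,\cdot)$ is a combination, with coefficients in $[0,1]$, of the finitely many polynomials giving the probabilities of the bit arrays. These functions are uniformly Lipschitz, and so $q=\sup_\rho Q(\rho,\cdot)$ is Lipschitz.

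The nonnegative function $q-Q(\theta,\cdot)$ vanishes at $\theta$. So at each interior point where $q$ is differentiable, $q'(\theta)=\partial_2Q(\theta,\theta)$. By the product rule, this derivative is a sum over rounds. By (a), the term for round $t$ is $\alpha_t$, since $\mathbb Ex_{i,t}=\theta$ and the law of $x_{-i,t}$ is fixed. ∎

### A.2 Algorithms 1 and 2 are Online IC-BI

The argument follows Witkowski et al. (2023) and Komiyama et al. (2025). Fix an expert $i$ on the shortlist, a target round $n+1$, and a round $t\le n$. Say that round $t$ is *assigned to $i$* if $C_t=i$ in Algorithm 1, or if $\epsilon_t=1$ in Algorithm 2. This happens with a fixed probability $c>0$.

If round $t$ is not assigned to $i$, the probability of selecting $i$ does not involve $\ell_{i,t}$. If it is, that probability equals $(1-\ell_{i,t})\pi_0+\ell_{i,t}\pi_1$, where $\pi_0$ and $\pi_1$ depend only on the other rounds. Moreover $\pi_0>\pi_1$, because the Gumbel and Laplace densities are positive everywhere.

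Fix any history preceding round $t$ and any belief independent law. Then $\pi_0-\pi_1$ is independent of $o_t$. So replacing a misreport $r_{i,t}$ by the belief $b_t$ raises the probability of selection by
$$c\;\mathbb E[\pi_0-\pi_1]\;d(b_t,r_{i,t})>0 .$$
Correcting the misreports one at a time proves Online IC-BI. ∎

## B Regret analysis proofs

**Positivity of $\kappa$.** Let $L(b)=\min_r\mathbb E_{o\sim\mathrm{Bernoulli}(b)}\ell(r,o)$. This function is 1-Lipschitz, and it is strictly concave by strict properness. Using the report $r$ at the belief $(b+r)/2$ gives
$$d(b,r)\ge2L\big(\tfrac{b+r}2\big)-L(b)-L(r).$$
The right side is continuous and positive on the compact set where $|b-r|\ge1/12$. ∎

For the two upper bounds, the losses are fixed in advance. Each round's selection then has the same law whether past draws are redrawn or frozen, so we analyze the frozen versions.

**Regret of Algorithm 1.** Put $\hat\ell_{j,t}=NW_{j,t}$, so that $\mathbb E\hat\ell_{j,t}=\ell_{j,t}$ and $\mathbb E\hat\ell_{j,t}^2\le N$. Given the lottery draws, the first member of $A$ in round $t$ has law $\pi_{j,t}\propto\exp(-\eta\sum_{t'<t}\hat\ell_{j,t'})$ on $A$. The standard potential bound for exponential weights with nonnegative losses gives, for every $i\in A$,
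$$\sum_t\sum_{j\in A}\pi_{j,t}\hat\ell_{j,t}-\sum_t\hat\ell_{i,t}\le\frac{\log|A|}\eta+\frac\eta2\sum_t\sum_{j\in A}\pi_{j,t}\hat\ell_{j,t}^2 .$$
Since $\pi_t$ is independent of $\hat\ell_t$, the regret is at most $(\log k)/\eta+\eta NT/2=\sqrt{2NT\log k}$. ∎

**Regret of Algorithm 2.** If $j$'s noisy score exceeds $i$'s by $z$, then averaging over $U$ gives $i$ the advantage $\max\{-1,\min\{z,1\}\}$. So given the records and the split, $i$ wins with probability $\Psi(X_n)$, where $X_n=a^-_{W_j}-a^+_{W_i}$. Here $\Psi$ is the distribution function of $Y=U'+\zeta-\zeta'$, with an independent $U'\sim\mathrm{Uniform}[-1,1]$. The variable $Y$ is symmetric, has density at most $1/2$, and satisfies $\mathbb EY^2=13/3$.

Let $\Phi(z)=\mathbb E\max\{z-Y,0\}$. Then $\Phi\ge0$, $\Phi'=\Psi$, $\Phi''\le1/2$, and $\Phi(0)=\mathbb E|Y|/2\le1.05$.

The increments $X_t-X_{t-1}$ are independent, are bounded by $2\eta$ in absolute value, and have mean $\eta(\ell_{j,t}-\ell_{i,t})$. Taylor's theorem gives
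$$\mathbb E\Phi(X_t)-\mathbb E\Phi(X_{t-1})\le\eta\,(\ell_{j,t}-\ell_{i,t})\,\mathbb E\Psi(X_{t-1})+\eta^2 .$$
Summing over $t$ from $X_0=0$, the regret against $j$ is
$$\sum_{t=1}^T(\ell_{i,t}-\ell_{j,t})\,\mathbb E\Psi(X_{t-1})\le\frac{1.05}\eta+\eta T\le11\sqrt T .$$
By symmetry, the same bound holds against $i$. ∎
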